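# The Rarest Linear Region of a ReLU Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Charisopoulos and Maragos bound the number $N$ of linear regions of a ReLU layer with $n$ inputs and $m$ units, and propose to count the regions by sampling Gaussian directions. We show that if a layer attains their bound and $m\ge n+2$, then one of its regions is sampled with probability at most $(C/n)^{3n/2}$. For $m=O(n)$, the method therefore needs $N^{\Omega(\log\log N)}$ samples on *every* such layer. Moreover, every log-concave input distribution, even one chosen after seeing the weights, gives some region mass at most $(C/n)^n$. Both exponents are optimal for $m=n+2$, and the second bound fails for $m=n+1$. For cyclic layers, such as those on the moment curve, we obtain matching estimates for all widths up to $2n$.

## 1 Introduction

The linear regions of a ReLU layer correspond to the upper vertices of a zonotope. Charisopoulos and Maragos [1] use this correspondence twice. They derive the sharp bound

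$$N\le\sum_{i=0}^n\binom mi, \tag{1}$$

and they count regions by recording which vertices maximize random linear functionals (their Algorithm 2). If each region is hit with probability at least $q$, then $q^{-1}\log(N/\delta)$ samples find all of them with probability $1-\delta$.

One might hope that well-chosen weights attain (1) while keeping $q$ close to $1/N$, or that a better sampling distribution achieves this. We rule out both possibilities for widths $n+2\le m=O(n)$, the second within the class of log-concave distributions. Our contributions are as follows.

1. Every layer attaining (1) with $m\ge n+2$ has a region of probability at most $(C/n)^{3n/2}$ under Algorithm 2 of [1]. Under any log-concave input density it has a region of probability at most $(C/n)^n$ (Theorem 2).
2. An explicit layer with $m=n+2$ matches both estimates, up to the value of $C$ (Theorem 3).
3. For cyclic layers with $m=n+j$ and $j$ fixed, the optimal exponents are $j-\frac12$ and $j-1$ in place of $\frac32$ and $1$. For cyclic layers with $m=2n$, the best possible probability is $e^{-\Theta(n^2)}$ (Theorems 1 and 3).

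### 1.1 Notation and terminology

The letters $C,c$ denote positive absolute constants that may change between lines. We put $d=n+1$ and write $\|\cdot\|$ for the Euclidean norm. The *solid angle* $\omega(\Gamma)$ of a cone is its standard Gaussian measure. Vectors in $\mathbb R^d$ are in *general position* if any $d$ of them are independent.

Given vectors $a_i$ and an index set $I$, let $V(I)$ be the $|I|$-dimensional volume of the parallelepiped spanned by $\{a_i\}_{i\in I}$, with $V(\emptyset)=1$. For $|I|=d$ this is an absolute determinant. Finally,

$$\rho(n,j):=(j/n)^{(j-1)n}.$$

### 1.2 Related Work

The closest earlier result is due to Karasev, Kynčl, Paták, Patáková and Tancer [2]; see also [3]. They show that every $d$-simplex has a vertex of solid angle at most $d^{-(1/2-o(1))d}$. In our setting this gives the exponent $\frac12$ for Algorithm 2 when $m\ge n+1$. That exponent is optimal for $m=n+1$, where a suitable log-concave distribution removes the superexponential decay altogether (Theorem 3).

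Fejes Tóth [4] asked how unequal the cells of a generic great-circle arrangement must be, and Bhowmick [5] has recent bounds. Those works concern the two-dimensional sphere, while our dimension grows. Balan and Wang [6] study the worst-conditioned square submatrix of a frame, and Shmalo [7] determines its exponential rate for Gaussian frames. A small singular value makes a region thin in one direction. Our estimates need thinness in almost all directions at once.

Gaussian sampling of zonotope vertices also appears in [8]. Our lower bounds concern independent sampling only: reverse search lists the regions in output-polynomial time [9], and their number has a randomized polynomial-time approximation scheme [10].

The sine configuration in Lemma 3 is the cyclically symmetric point of the positive Grassmannian [11], and the recurrence there is the classical $T$-system. We recall a comparison of geometric means with the regular polygon in work of Ogranovich on positive matrices with two rows, so we claim no novelty for that lemma when $j=2$. The main new step is Proposition 1, which needs no assumption on the conditioning of the weights.

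## 2 Background

### 2.1 Linear regions and their cones

Consider the units $\max(0,b_i+w_i^\top x)$ for $1\le i\le m$, with $w_i\ne0$. Leaky ReLUs have the same regions. Set

$$a_i=(b_i,w_i)\in\mathbb R^d,\qquad a_0=(1,0,\dots,0).$$

A linear region $R$ determines the cone $\hat R=\{t(1,x):t>0,\ x\in R\}$. These cones and their negatives are the cells of the arrangement $a_0^\perp,\dots,a_m^\perp$.

Algorithm 2 of [1] draws a standard Gaussian vector in $\mathbb R^d$, flips its sign if its first coordinate is negative, and records the cone containing it. It hits $R$ with probability

$$q(R)=2\,\omega(\hat R).$$

We call a layer **maximal** if it attains (1). For $m\ge n$, this happens exactly when $a_0,\dots,a_m$ are in general position [12]. In particular, almost every layer is maximal.

### 2.2 Cyclic configurations

**Definition 1.** Vectors $a_1,\dots,a_M\in\mathbb R^d$ in general position, with $M>d$, are **cyclic** if their indices can be placed around a circle so that

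$$V(T\alpha\gamma)V(T\beta\delta)=V(T\alpha\beta)V(T\gamma\delta)+V(T\alpha\delta)V(T\beta\gamma) \tag{2}$$

whenever $|T|=d-2$ and $\alpha,\beta,\gamma,\delta\notin T$ occur in this circular order. Here $T\alpha\gamma$ means $T\cup\{\alpha,\gamma\}$. A layer is cyclic if $a_0,\dots,a_m$ are.

Cyclicity is preserved by sign changes, by invertible linear maps, and by passing to subsets of size greater than $d$.

A *Gale dual* of $a_1,\dots,a_M$ consists of vectors $g_1,\dots,g_M\in\mathbb R^{M-d}$ with

$$\{(a_i^\top z)_i:z\in\mathbb R^d\}=\Big\{y:\sum_i y_ig_i=0\Big\}.$$

We use the standard fact that, for $|I|=d$, the volume $V(I)$ is a fixed positive multiple of $|\det(g_i:i\notin I)|$.

**Lemma 1.** *Vectors in general position are cyclic in each of these cases:*

*(a) all their maximal minors are positive;*

*(b) all maximal minors of a Gale dual are positive;*

*(c) $M\in\{d+1,d+2\}$.*

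*Proof.* In case (a), equation (2) is the three-term Plücker relation. In case (b), it is the same relation for the $g_i$, after passing to complementary index sets.

If $M=d+1$, the condition is vacuous. If $M=d+2$, the $g_i$ are pairwise nonparallel vectors in the plane. Change signs so that their angles lie in $[0,\pi)$, sort them by angle, and apply (b). ∎

By (a), the usual example attaining (1), namely $a_i=(1,t_i,\dots,t_i^n)$ with distinct $t_i\neq0$, is cyclic.

### 2.3 Log-concave densities

A log-concave density $f$ on $\mathbb R^n$ is *isotropic* if it has mean zero and identity covariance. We use two published facts about such a density and a random vector $X$ drawn from it.

- $\|f\|_\infty\le C^n$. This is the standard functional form of the slicing theorem of Klartag and Lehec [13].
- $\mathbb P(\theta^\top X\ge s)\le e^{1-s}$ for every unit vector $\theta$ and real $s$ [14].

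They have the following routine consequence.

**Lemma 2.** *An isotropic log-concave density satisfies $f(x)\le C^ne^{-\|x\|}$.*

*Proof.* Write $x=\|x\|\theta$ with $\|\theta\|=1$. For every $y$, log-concavity gives

$$f\Big(\frac{x+y}2\Big)\ge\sqrt{f(x)f(y)}\ge f(y)\sqrt{f(x)/\|f\|_\infty}.$$

Integrate over $\{y:\theta^\top y\ge-2\}$, which has mass at least $3/4$ by Chebyshev's inequality. This gives

$$\tfrac34\sqrt{f(x)/\|f\|_\infty}\le2^n\,\mathbb P\big(\theta^\top X\ge\|x\|/2-1\big)\le2^ne^{2-\|x\|/2}.$$

Squaring finishes the proof. ∎

## 3 Thin Cones and Rare Regions

In Sections 3.1 and 3.2, let $a_1,\dots,a_M\in\mathbb R^d$ be cyclic in the given order, with $d\ge2$, $M=d+j$ and $1\le j\le d$. Indices are read modulo $M$.

We write $\langle F_i\rangle=(\prod_{i=1}^MF_i)^{1/M}$ for the geometric mean over $i$, and set

$$V_k=\big\langle V(\{i+1,\dots,i+k\})\big\rangle\qquad(0\le k\le d).$$

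### 3.1 Averaging minors over rotations

For $0\le k\le d$ and $0\le\ell\le j$, consider the $d$-set formed by two blocks separated by a gap of length $\ell$:

$$P(i,k,\ell)=\{i,\dots,i+k-1\}\cup\{i+k+\ell,\dots,i+d+\ell-1\}.$$

Let $G_{k,\ell}=\langle V(P(i,k,\ell))\rangle$. If $k\in\{0,d\}$ or $\ell\in\{0,j\}$, the set is a circular interval, so $G_{k,\ell}=V_d$. We call these pairs $(k,\ell)$ the *boundary*.

**Lemma 3.** *For $1\le t\le\lceil d/2\rceil$, both $G_{t-1,1}$ and $G_{d+1-t,1}$ are at least $V_d\,(0.3\,t/j)^{j-1}$.*

*Proof.* Let $(k,\ell)$ be off the boundary. Apply (2) with

$$(\alpha,\beta,\gamma,\delta)=(i,\ i+k,\ i+k+\ell,\ i+d+\ell),\qquad T=P(i,k,\ell)\setminus\{\alpha,\gamma\}.$$

Abbreviating $V(P(i,k,\ell))$ to $V^i_{k,\ell}$, we obtain

$$V^i_{k,\ell}V^{i+1}_{k,\ell}=V^i_{k+1,\ell}V^{i+1}_{k-1,\ell}+V^i_{k,\ell+1}V^{i+1}_{k,\ell-1}.$$

The geometric mean is superadditive, so

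$$G_{k,\ell}^2\ge G_{k+1,\ell}G_{k-1,\ell}+G_{k,\ell+1}G_{k,\ell-1}. \tag{3}$$

For comparison, put $s(I)=\prod_{\{v,v'\}\subseteq I}|\sin(\pi(v-v')/M)|$, the product being over pairs of distinct indices. This function is positive and invariant under rotation. It satisfies (2), because after cancelling common factors (2) becomes Ptolemy's theorem for four vertices of a regular $M$-gon. Hence $s_{k,\ell}=s(P(i,k,\ell))$ satisfies (3) with equality and is constant on the boundary.

Let $\lambda=\min G_{k,\ell}/s_{k,\ell}$. If the minimum is attained off the boundary, then at that point

$$\lambda^2s_{k,\ell}^2=G_{k,\ell}^2\ge\lambda^2\big(s_{k+1,\ell}s_{k-1,\ell}+s_{k,\ell+1}s_{k,\ell-1}\big)=\lambda^2s_{k,\ell}^2.$$

Equality forces all four neighbors to attain the minimum too. Repeating this, we find that it is attained on the boundary. Therefore $G_{k,1}\ge V_dB_k$, where $B_k=s_{k,1}/s_{0,1}$.

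Write $\sigma_v=\sin(\pi v/M)$, so that $\sigma_v=\sigma_{M-v}$. Since $P(0,k,1)=\{0,\dots,d\}\setminus\{k\}$,

$$B_{d-k}=B_k=\prod_{v=1}^k\frac{\sigma_{d+1-v}}{\sigma_v}=\prod_{v=1}^k\frac{\sigma_{j-1+v}}{\sigma_v}=\prod_{v=1}^{j-1}\frac{\sigma_{k+v}}{\sigma_v}.$$

For $k=t-1$, the indices in the last product satisfy $k+v\le d/2+j\le3M/4$. On $[0,3\pi/4]$ we have $0.3x\le\sin x\le x$. Each of the $j-1$ factors is thus at least $0.3(k+v)/v\ge0.3\,t/j$. ∎

### 3.2 A thin simplicial cone

Lemma 3 is invariant under linear maps, while solid angles are not. To pass from one to the other, we use orthogonal projections whose lengths telescope.

**Proposition 1.** *There are a unit vector $u$ and a cell $\Gamma$ of the arrangement formed by some $d$ of the hyperplanes $a_i^\perp$ such that*

$$\int_\Gamma e^{-u^\top z}\,dz\le10^d\,(20j/d)^{(j-1)d}.$$

*Proof.* Let $S_i=\{i+1,\dots,i+d\}$, and let $x_{i,1},\dots,x_{i,d}$ be the basis dual to $a_{i+1},\dots,a_{i+d}$. We seek an index $i$ and a single unit vector whose inner products with the $x_{i,t}$ have a large product.

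*Step 1: test directions.* For $1\le r\le d$, define lengths $\nu^\pm_{i,r}>0$ and unit vectors $u^\pm_{i,r}$ as follows.

- $\nu^+_{i,r}u^+_{i,r}$ is the component of $a_{i+d+1}$ orthogonal to $a_{i+r+1},\dots,a_{i+d}$.
- $\nu^-_{i,r}u^-_{i,r}$ is the component of $a_i$ orthogonal to $a_{i+1},\dots,a_{i+d-r}$.

Each length is nondecreasing in $r$. It is also the ratio of the volumes of two circular intervals, of sizes $d-r+1$ and $d-r$. Hence

$$\nu(r):=\langle\nu^+_{i,r}\rangle=\langle\nu^-_{i,r}\rangle=\frac{V_{d-r+1}}{V_{d-r}}\ \text{ is nondecreasing},\qquad\prod_{r=1}^d\nu(r)=V_d. \tag{4}$$

If $t\le r$, then $x_{i,t}$ is orthogonal to $a_{i+r+1},\dots,a_{i+d}$, and $x_{i,d+1-t}$ is orthogonal to $a_{i+1},\dots,a_{i+d-r}$. Cramer's rule therefore gives

$$
\begin{aligned}
|x_{i,t}^\top u^+_{i,r}|&=\frac{|x_{i,t}^\top a_{i+d+1}|}{\nu^+_{i,r}}=\frac{V(P(i+1,t-1,1))}{V(S_i)\,\nu^+_{i,r}},\\[4pt]
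|x_{i,d+1-t}^\top u^-_{i,r}|&=\frac{|x_{i,d+1-t}^\top a_i|}{\nu^-_{i,r}}=\frac{V(P(i,d+1-t,1))}{V(S_i)\,\nu^-_{i,r}}.
\end{aligned}\tag{5}
$$

*Step 2: only dyadic $r$ are needed.* Let $h=\lceil d/2\rceil$ and $h'=\lfloor d/2\rfloor$. For $t\le h$, let $r(t)$ be the least power of two that is at least $t$. Then $t\le r(t)\le2t-1\le d$. Define

$$\Pi_i=\prod_{t=1}^{h}|x_{i,t}^\top u^+_{i,r(t)}|\ \prod_{t=1}^{h'}|x_{i,d+1-t}^\top u^-_{i,r(t)}|.$$

Each dual basis vector occurs exactly once in $\Pi_i$. Working from both ends of $S_i$ pays for the rounding, since by (4),

$$\prod_{t\le h}\nu(r(t))\prod_{t\le h'}\nu(r(t))\le\prod_{t\le h}\nu(2t-1)\prod_{t\le h'}\nu(2t)=V_d.$$

Take geometric means in (5), apply Lemma 3, and use $h!\,h'!\ge d!/2^d\ge(d/2e)^d$. The result is

$$\big\langle V(S_i)\,\Pi_i\big\rangle\ge\Big((0.3/j)^d\,h!\,h'!\Big)^{j-1}\ge\Big(\frac d{20j}\Big)^{(j-1)d}. \tag{6}$$

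Fix an $i$ for which $V(S_i)\Pi_i$ is at least the right-hand side.

*Step 3: merging the directions.* With independent standard Gaussians $\xi_r^\pm$, put

$$\xi=\sum_{r\in\{1,2,4,\dots\},\ r\le d}\sqrt{\frac r{4d}}\,\big(\xi_r^+u^+_{i,r}+\xi_r^-u^-_{i,r}\big).$$

Then $\mathbb E\|\xi\|^2\le1$, so $\mathbb E\log\|\xi\|\le0$.

For $t\le h$, the variable $\xi^\top x_{i,t}$ is a centered Gaussian. Its standard deviation is at least $\sqrt{t/4d}$ times the corresponding factor of $\Pi_i$. The same holds for $\xi^\top x_{i,d+1-t}$ when $t\le h'$. A standard Gaussian $Z$ has $\mathbb E\log|Z|=-0.635\ldots>-\log2$. Consequently

$$\exp\mathbb E\log\prod_{t=1}^d\frac{|\xi^\top x_{i,t}|}{\|\xi\|}\ge2^{-d}\Big(\frac{h!\,h'!}{(4d)^d}\Big)^{1/2}\Pi_i\ge(32e)^{-d/2}\,\Pi_i\ge10^{-d}\,\Pi_i.$$

Some unit vector $u$ therefore satisfies $\prod_t|u^\top x_{i,t}|\ge10^{-d}\Pi_i$.

*Step 4: the cone.* Let $\Gamma$ be the open cone generated by the vectors $\operatorname{sign}(u^\top x_{i,t})\,x_{i,t}$. It is a cell of the arrangement indexed by $S_i$. Integrating in this basis gives

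$$\int_\Gamma e^{-u^\top z}\,dz=\frac{|\det(x_{i,1},\dots,x_{i,d})|}{\prod_t|u^\top x_{i,t}|}\le\frac{10^d}{V(S_i)\,\Pi_i}.$$

The choice of $i$ in (6) completes the proof. ∎

### 3.3 Upper bounds for ReLU layers

**Theorem 1.** *Let $1\le j\le n$, and suppose that some $d+j$ of the vectors $a_0,\dots,a_m$ of a layer are cyclic. Then*

$$\min_Rq(R)\le C^{jn}\,n^{-n/2}\rho(n,j).$$

*Moreover, every probability measure $\mu$ on $\mathbb R^n$ with a log-concave density satisfies*

$$\min_R\mu(R)\le C^{jn}\rho(n,j).$$

*Proof.* Apply Proposition 1 to these $d+j$ vectors, and write

$$J=\int_\Gamma e^{-u^\top z}dz\le C^{jn}\rho(n,j).$$

The cone $\Gamma$ contains a cell of the full arrangement. After replacing $(\Gamma,u)$ by $(-\Gamma,-u)$ if necessary, we may assume that this cell is $\hat R$ for a linear region $R$.

Since $\|z\|^2/2\ge\sqrt d\,u^\top z-d/2$, we have

$$q(R)\le2\,\omega(\Gamma)\le2\,(e/2\pi)^{d/2}\,d^{-d/2}J.$$

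This proves the first claim.

For the second, begin by making the density isotropic through an affine change of the inputs. This applies one invertible linear map to all the $a_i$ and fixes $a_0$, so the hypothesis is preserved. Choose $\Gamma,u,R$ as above in the new coordinates. For $0<t<1$ we have $t\,u^\top(1,x)\le1+\|x\|$, and hence

$$J\ge\int_0^1t^n\int_Re^{-t\,u^\top(1,x)}\,dx\,dt\ge\frac1{ed}\int_Re^{-\|x\|}\,dx.$$

Lemma 2 now yields $\mu(R)\le C^nJ$. ∎

For $j=2$, maximality alone implies the hypothesis. This gives our main result.

**Theorem 2.** *Every maximal layer with $m\ge n+2$ satisfies*

$$\min_Rq(R)\le(C/n)^{3n/2}\qquad\text{and}\qquad\min_R\mu(R)\le(C/n)^n,$$

*the latter for every probability measure $\mu$ on $\mathbb R^n$ with a log-concave density.*

*Proof.* The case $n=1$ is trivial. Otherwise, any $d+2$ of the vectors $a_0,\dots,a_m$ are cyclic by Lemma 1(c). Apply Theorem 1 with $j=2$, noting that $\rho(n,2)=(2/n)^n$. ∎

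## 4 Counting linear regions by sampling

A region of probability $p$ appears among $K$ samples with probability at most $Kp$. Since $N\le2^m$, Theorem 2 has the following consequence.

**Corollary 1.** *On every maximal layer with $m\ge n+2$, Algorithm 2 of [1] needs at least $(cn)^{3n/2}$ samples to find all regions with probability $1/2$. Sampling inputs from any log-concave density needs at least $(cn)^n$. For $m=O(n)$, both quantities are $N^{\Omega(\log\log N)}$.*

By contrast, for $m\le n$ the units $\max(0,x_i)$ attain (1) with $q(R)=1/N$ for every $R$.

### 4.1 Layers that match the bounds

Let $m=n+j$ with $1\le j\le n$. Take $g_0,\dots,g_m\in\mathbb R^j$ in general position, and set

$$W=\Big\{y\in\mathbb R^{m+1}:\sum_iy_ig_i=0\Big\}.$$

We identify $W$ with $\mathbb R^d$ through the coordinates $(y_0,\dots,y_n)$. Each $y_i$ is a linear form $a_i$ in these coordinates. This defines a maximal layer with Gale dual $(g_i)$.

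A vector of $W$ is *elementary* if it has exactly $j+1$ nonzero entries, the least possible number for a nonzero vector. Let $\kappa$ be the largest absolute ratio of two nonzero entries of an elementary vector. This is the circuit imbalance of $W$ [15].

**Lemma 4.** *Put $\eta=(j\kappa)^{-d}(d\kappa)^{-j}$.*

*(a) Every region satisfies $q(R)\ge c^nn^{-n/2}\eta$.*

*(b) Suppose also that $|y_0|\le|y_i|$ whenever $y$ is elementary and $y_i\ne0$. Then every region satisfies $\mu(R)\ge c^n\eta$, where $\mu$ is uniform on $\{x\in\mathbb R^n:\|x\|_1\le5j\kappa\}$.*

*Proof.* Every vector of $W$ is a sum of elementary vectors whose nonzero entries agree with it in sign [16]. Apply this to a point of $\hat R$. For each $0\le i\le m$, we get an elementary vector $y^{(i)}$ that agrees in sign with $\hat R$ and has $|y^{(i)}_i|=1$. Its $\ell_1$ norm is at most $2j\kappa$.

Let $Q=\{y\in W:\|y\|_\infty<1\}$ and $Q_0=Q\cap\{y_0=0\}$. The coordinate vectors of $\mathbb R^d$ correspond to elementary vectors. Thus each of the $j$ forms $y_{n+1},\dots,y_m$ is bounded by $d\kappa$ on the cube $(-1,1)^d$.

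On a symmetric convex body, a linear form has an even, unimodal density, by Brunn's theorem. Imposing the $j$ constraints one at a time therefore retains at least a fraction $1/(d\kappa)$ of the volume each time. The same argument applies within $\{y_0=0\}$, so

$$\operatorname{vol}_dQ\ge2^d(d\kappa)^{-j},\qquad\operatorname{vol}_nQ_0\ge2^n(d\kappa)^{-j}.$$

(a) The vector $z=\sum_{i=0}^my^{(i)}$ has the signs of $\hat R$, and all its entries have absolute value at least $1$. Hence $z+Q\subseteq\hat R$. In $\mathbb R^d$, this set lies in the ball of radius $5dj\kappa$ about the origin.

Scale it by $(5\sqrt d\,j\kappa)^{-1}$. It stays in $\hat R$ and now lies in the ball of radius $\sqrt d$, where the Gaussian density is at least $(2\pi e)^{-d/2}$. Multiplying this density by the volume proves (a).

(b) Now $0\le y_0^{(i)}\le1$ for all $i$. Choose $\lambda\in[1,m+1]$ so that $z=\lambda y^{(0)}+\sum_{i=1}^my^{(i)}$ has $z_0=m+1$. Then

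$$(z+Q_0)/(m+1)=\{1\}\times A$$

for a set $A\subseteq R$. Points of $A$ have $\ell_1$ norm at most $4j\kappa+1\le5j\kappa$. The support of $\mu$ has volume $(10j\kappa)^n/n!$, so

$$\mu(R)\ge\frac{2^n(d\kappa)^{-j}\,n!}{(m+1)^n(10j\kappa)^n}\ge c^n\eta.\qquad∎$$

**Theorem 3.** *For all $1\le j\le n$, there are a cyclic layer with $m=n+j$ units and a uniform measure $\mu$ on a convex body such that every region satisfies*

$$q(R)\ge c^{jn}\,n^{-n/2}\rho(n,j),\qquad\mu(R)\ge c^{jn}\rho(n,j).$$

*Proof.* Take $g_i=(1,i,\dots,i^{j-1})$ for $1\le i\le m$, and $g_0=(0,\dots,0,m^{j-1})$. The maximal minors of $(g_1,\dots,g_m,g_0)$ are positive, so the layer is cyclic by Lemma 1(b).

The elementary vectors are divided differences. If $y$ has support $E$, then for $i\in E\setminus\{0\}$,

$$|y_i|\propto\prod_{k\in E\setminus\{i\}}\frac1{|i-k|}\quad\text{if }0\notin E,\qquad\quad|y_i|=\frac{|y_0|\,m^{j-1}}{\prod_{k\in E\setminus\{0,i\}}|i-k|}\quad\text{if }0\in E.$$

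A product of $j-1$ distances from $i$ to distinct other elements of $\{1,\dots,m\}$ lies between $(j-1)!/2^{j-1}$ and $m^{j-1}$. In the first case, the common factor $|i-i'|$ cancels from the ratio of entries $i$ and $i'$. It follows that the hypothesis of Lemma 4(b) holds and that

$$\kappa\le\frac{(2m)^{j-1}}{(j-1)!}\le\min\big\{(4en/j)^{j-1},\ e^{4n}\big\}.$$

Use the first bound on $\kappa^n$ and the second on $\kappa^{j+1}$ to obtain

$$\eta^{-1}=\kappa^n\cdot j^d\,d^j\,\kappa^{j+1}\le C^{jn}/\rho(n,j).$$

Lemma 4 gives both claims. ∎

For $j=2$, the preactivations of this layer are $x_1,\dots,x_n$ together with

$$m-\sum_{i=1}^n(n+2-i)x_i\qquad\text{and}\qquad\sum_{i=1}^n(n+1-i)x_i-m.$$

It shows that both exponents in Theorem 2 are optimal. For $j=1$, every region has $\mu(R)\ge c^n$, so $N^{O(1)}$ samples suffice. Thus $m=n+2$ is exactly the width at which log-concave sampling stops being polynomial.

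For a cyclic layer with $m=2n$, apply Theorem 1 with $j=\lfloor\varepsilon n\rfloor$ for a small absolute $\varepsilon>0$. For large $n$, both minima are then at most $e^{-cn^2}$. Theorem 3 with $j=n$ attains $e^{-Cn^2}$.

**Is cyclicity needed for $j=3$?** It is. By [17], there are $M$ points $p_i$ in the unit square such that every strip containing three of them has width at least $M^{-3/2-o(1)}$. Take $M=n+4$ and $g_i=(1,p_i)$.

The entries of an elementary vector are then proportional to the areas of the four triangles on four points. Any two of these triangles share a side, so the ratio of their areas is a ratio of altitudes. Hence $\kappa\le n^{3/2+o(1)}$. Lemma 4(a) gives a maximal layer with $m=n+3$ and $q(R)\ge n^{-(2+o(1))n}$ for every $R$, whereas every cyclic layer of this width has a region with $q(R)\le(C/n)^{5n/2}$.

## 5 Conclusion

A ReLU layer with at least $n+2$ units cannot attain the maximal number of regions without making one of them superexponentially rare. This holds for the sampler of [1] and for every log-concave input density. The rates are sharp at $m=n+2$, and we obtained matching estimates for cyclic layers up to width $2n$.

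We have not determined the optimal rate for general maximal layers with $m\ge n+3$. For $m=n+3$, our results place the Gaussian exponent between $3/2$ and $2$. The bound of Theorem 2 does not improve with $m$, and it remains open whether every maximal layer of width $2n$ has a region of probability $e^{-\Omega(n^2)}$.
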